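# A Short Proof of Privacy and FDR Control for the Private Knockoff Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pournaderi and Xiang proposed two randomized versions of the fixed-X knockoff filter that are differentially private in a local sense and control the false discovery rate (FDR). We give a short proof of their guarantees. Privacy follows by generating the statistics of two neighboring designs from one Gaussian vector, and FDR control follows from an exact identity obtained by flipping one sign. The argument covers the original noise levels, allows smaller ones, and closes a gap in the original sensitivity calculation.

## 1. Introduction

The knockoff filter of Barber and Candès [1] selects variables in a linear model while keeping the FDR [2] below a prescribed level. Pournaderi and Xiang [3] showed how to add privacy noise to it without losing this guarantee. Their Method I perturbs the Gram matrix and the feature-response products, and their Method II perturbs the least-squares estimate. Later work on private knockoffs [4, 5] treats other mechanisms in the model-X setting, and we know of no other proof of the privacy theorems in [3].

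This note reproves all four main results of [3], of which the privacy of Method I is the most demanding. The original proof bounds the random parts of two neighboring outputs separately. It needs a block determinant, a two-stage perturbation argument for each of two extreme eigenvalues, and two concentration events. We give both outputs the same Gaussian vector, so that one eigenvalue perturbation and one concentration event suffice. Comparing private outputs through a coupling is the idea behind the Wasserstein mechanism [6]; see [7] for a version with an exceptional event and [8] for Gaussian data.

For FDR control, [3] invokes the theorem of [1], which rests on optional stopping. The closest argument to ours is the leave-one-out proof of Barber, Candès and Samworth [9]; see also [10, 11]. That proof assigns a threshold to each variable and needs a lemma saying when these thresholds agree. We keep its idea of flipping one sign, but use a single auxiliary threshold for all variables and obtain an identity.

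## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $J$ for the $2\times2$ matrix of ones. All maps are measurable.

### 2.1. Fixed-X Knockoff Filter

The model is $y=X\beta+w$, with a fixed design $X\in\mathbb R^{n\times p}$ and $n\ge2p$.

**Assumption 1.** $w\sim\mathcal N(0,\sigma^2I_n)$.

**Assumption 2.** $\Sigma=X^\top X$ is nonsingular.

The null variables are $\mathcal H_0=\{j:\beta_j=0\}$. A selected set $\hat S$ has $\mathrm{FDR}=\mathbb E\big[|\hat S\cap\mathcal H_0|/(|\hat S|\vee1)\big]$.

#### 2.1.1. Knockoff Design

Let $C=\operatorname{diag}(C_1,\dots,C_p)$ contain the column norms of $X$. Put $R=C^{-1}\Sigma C^{-1}$, which is called $\Sigma'$ in [3]. Let $s$ and $L$ be its smallest and largest eigenvalues. Since $R$ has unit diagonal, $0<s\le1$.

Both methods extend the normalized design, without using $y$, to an $n\times2p$ matrix $Z=[XC^{-1}\ \ \tilde X]$ with Gram matrix

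$$
G=Z^\top Z=\begin{bmatrix}R&R-sI\\R-sI&R\end{bmatrix}=sI_{2p}+J\otimes(R-sI).\tag{1}
$$

The last expression shows that $G\succeq sI$ and $\|G\|=2L-s$.

Let $m=(C\beta,0)\in\mathbb R^{2p}$, so that $X\beta=Zm$, and let $\xi=G^{-1/2}Z^\top w$. The feature-response products and the least-squares estimate $\hat\beta=G^{-1}Z^\top y$ are then

$$
Z^\top y=Gm+G^{1/2}\xi,\qquad \hat\beta=m+G^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_{2p}).\tag{2}
$$

The law of $\xi$ does not depend on the design. All four proofs start from (2).

#### 2.1.2. Statistics

For $v\in\mathbb R^p$, let $N_\pm(v,t)=\#\{i:\pm v_i\ge t\}$ and $\Psi(v)=\{|v_1|,\dots,|v_p|\}\setminus\{0\}$. Given $q\in[0,1]$, define

$$
T(v)=\min\Big\{t\in\Psi(v):\frac{1+N_-(v,t)}{N_+(v,t)\vee1}\le q\Big\},\qquad\min\emptyset=\infty.\tag{3}
$$

Applied to a vector of statistics $W$, the knockoff rule selects $\{j:W_j\ge T(W)\}$.

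We write $v^{(j)}$ for $v$ with its $j$th sign reversed, and $P_j$ for the permutation matrix exchanging coordinates $j$ and $j+p$ of $\mathbb R^{2p}$.

### 2.2. Differential Privacy

**Definition 1.** Write $U\approx_{\epsilon,\delta}V$ if $\mathbb P(U\in S)\le e^\epsilon\,\mathbb P(V\in S)+\delta$ for every measurable $S$, and likewise with $U$ and $V$ exchanged.

We use the two standard mechanisms, stated for fixed inputs $u$ and $\bar u$.

**Theorem 1** ([12]). *Let $\epsilon,\delta\in(0,1)$ and $\|u-\bar u\|\le\Delta$. If $z\sim\mathcal N(0,\kappa^2I)$ with $\kappa^2>2\ln(1.25/\delta)\Delta^2/\epsilon^2$, then $u+z\approx_{\epsilon,\delta}\bar u+z$.*

**Theorem 2** ([13]). *Let $\epsilon,\Delta>0$, and let $u,\bar u\in\mathbb R$ satisfy $|u-\bar u|\le\Delta$. If $z\sim\mathrm{Lap}(\Delta/\epsilon)$, then $u+z\approx_{\epsilon,0}\bar u+z$.*

We also use post-processing and basic composition [12]. Applying one map to both sides preserves $\approx_{\epsilon,\delta}$, and for a tuple of independent releases the $\epsilon$'s add and the $\delta$'s add.

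The guarantee in [3] is local: the noise is calibrated at the observed design (Remark 2 there), and the responses follow the linear model. The next definition spells this out.

**Definition 2.** Fix $X$ and a bound $B$ on its row norms. A *neighbor* $\bar X$ is a design of full column rank obtained by replacing one row of $X$ with a row of norm at most $B$. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private at $X$* if, for every neighbor,

$$
\mathcal M(X,X\beta+w)\approx_{\epsilon,\delta}\mathcal M(\bar X,\bar X\beta+\bar w).
$$

Here $w$ and $\bar w$ satisfy Assumption 1, and both sides use the noise distributions calibrated at $X$.

A bar always denotes a quantity computed from the neighbor.

## 3. Main Results

Theorems 3–6 are numbered as in [3]. They require Assumptions 1 and 2 and the following bound.

**Assumption 3.** Every row of $X$ has norm at most $B$, and $c:=\min_iC_i>B$.

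Fix $\epsilon_1>0$, $\epsilon,\epsilon_2,\delta,\delta_1\in(0,1)$ and $\delta_2\in(2e^{-p/2},1)$. Set

$$
b=\sqrt{c^2-B^2},\qquad \eta=\frac Bb,\qquad a=\frac1b-\frac1c,\qquad \zeta=\frac{2p\sigma^2}{1-\sqrt{\frac2p\ln(2/\delta_2)}},
$$

and define

$$
\begin{aligned}
\Delta_s&=\eta^2(1+s),&\qquad\Delta_R&=\eta^2(\sqrt2+\|R\|_F),\\
\Delta_G&=\eta^2(3+2L+s),&\Delta_M&=\sqrt2\,a\|\Sigma\|_F+2\eta B+c\Delta_s.
\end{aligned}
$$

### 3.1. Method I

This method releases

$$
\widehat W_1=f(G+E,\ Z^\top y+e),\qquad E=\theta_1(J-I_2)\otimes I_p+J\otimes\theta_2.
$$

The noise terms are independent of each other and of $y$:

- $\theta_1\sim\mathrm{Lap}(\Delta_s/\epsilon_1)$.
- $\theta_2$ is a symmetric $p\times p$ matrix with zero diagonal and i.i.d. $\mathcal N(0,\kappa_1^2)$ entries above it, where $\kappa_1^2\ge2\ln(1.25/\delta)\Delta_R^2/\epsilon_2^2$.
- $e\sim\mathcal N(0,\kappa_2^2I_{2p})$, where $\kappa_2^2>2\ln(1.25/\delta_1)\Delta_{\mathrm I}^2/\epsilon^2$ and

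$$
\Delta_{\mathrm I}=\sqrt{\zeta\Delta_G}+\Delta_M\|\beta\|.
$$

The first two calibrations are those of [3]. In the third, [3] uses the larger sensitivity

$$
\Delta_{\mathrm I}+2\sqrt{\zeta(2L-s)}+\Big((c-b)s+\big(\sqrt{c^2+B^2}-c\big)\Delta_s\Big)\|\beta\|.\tag{4}
$$

Every noise level allowed there is therefore allowed here.

**Theorem 3** (Privacy). *For every $f$, the release $\widehat W_1$ is $(\epsilon+\epsilon_1+\epsilon_2,\ \delta+\delta_1+\delta_2)$-differentially private at $X$.*

**Theorem 4** (FDR control). *Suppose that $f(P_jAP_j,P_jv)=f(A,v)^{(j)}$ for all $j$ and all $(A,v)$ in the domain of $f$. Then the knockoff rule applied to $\widehat W_1$ has $\mathrm{FDR}\le q$.*

### 3.2. Method II

This method releases $\hat\beta+e$, with $e$ independent of $y$, and forms $\widehat W_2=g(\hat\beta+e)$.

**Theorem 5** (Privacy). *Suppose that $s>\Delta_s$, and put*

$$
\Delta_{\mathrm{II}}=\sqrt{\frac{\zeta}{s-\Delta_s}}+(c-b)\|\beta\|.
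$$

*If $e\sim\mathcal N(0,\kappa^2I_{2p})$ with $\kappa^2>2\ln(1.25/\delta_1)\Delta_{\mathrm{II}}^2/\epsilon^2$, then $\hat\beta+e$ is $(\epsilon,\delta_1+\delta_2)$-differentially private at $X$.*

In [3] the first term of $\Delta_{\mathrm{II}}$ is doubled. The hypothesis is written there as $s>\eta^2/(1-\eta^2)$, with $\eta<1$ implicit in the square root.

**Theorem 6** (FDR control). *Suppose that $g(P_jv)=g(v)^{(j)}$ for all $j$ and all $v$ in the domain of $g$. If $e$ has i.i.d. entries of any distribution, then the knockoff rule applied to $\widehat W_2$ has $\mathrm{FDR}\le q$.*

**Remark 1.** The argument in [3] can also be read as asserting privacy conditionally on both response vectors, outside an event of probability $\delta_2$. Section A.3 proves that version with the original constants. Our smaller constants are claimed only for Definition 2.

**Remark 2.** The estimate of the mean term in [3] bounds $\|\bar C\|$ by $\sqrt{c^2+B^2}$. This can fail, because $\|\bar C\|$ is a largest column norm and $c$ is a smallest one. Inequality (7) below shows that the published sensitivity is nevertheless valid.

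**Remark 3.** Neither convention in Definition 2 can be dropped from Theorem 3. If responses were arbitrary, changing one of them could move $Z^\top y$ arbitrarily far while leaving the noise unchanged.

Recalibrating the noise at the neighbor also fails. Take $B=1$ and $\bar X=I_p\otimes(1,1)^\top$, and obtain $X$ by changing one entry from $1$ to $u\in(0,1)$. For both designs, entry $(1,p+1)$ of $G+E$ equals $\theta_1$. Its two Laplace scales would be $2/(u^2\epsilon_1)$ and $2/\epsilon_1$, and the total variation distance between these laws tends to $1$ as $u\to0$.

## A. Appendix: Privacy Proofs

One deterministic lemma serves both methods. The splitting in part (ii) is taken from [3].

**Lemma 1.** *Every neighbor satisfies:*

*(i) $|\bar s-s|\le\Delta_s$;*

*(ii) $\|\bar R-R\|_F\le\Delta_R$ and $\|\bar G-G\|\le\Delta_G$;*

*(iii) $\|\bar m-m\|\le(c-b)\|\beta\|$ and $\|\bar G\bar m-Gm\|\le\Delta_M\|\beta\|$.*

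**Proof.** If the row $x^\top$ is replaced by $\bar x^\top$, then $H=\bar\Sigma-\Sigma=\bar x\bar x^\top-xx^\top$. Thus $-B^2I\preceq H\preceq B^2I$ and $\|H\|_F^2\le\|x\|^4+\|\bar x\|^4\le2B^4$. Since $\bar C_i^2=C_i^2+H_{ii}\ge b^2$,

$$
|\bar C_i-C_i|\le\frac{|H_{ii}|}{b+c}\le c-b,\qquad\Big|\frac1{\bar C_i}-\frac1{C_i}\Big|\le a.\tag{5}
$$

(i) The matrix

$$
C^{-1}\bar C(\bar R-\bar sI)\bar CC^{-1}=(R-\bar sI)+C^{-1}(H-\bar s\operatorname{diag}H)C^{-1}
$$

is positive semidefinite and singular, so its least eigenvalue is $0$. The least eigenvalue of $R-\bar sI$ is $s-\bar s$. A symmetric perturbation moves the least eigenvalue by at most its norm, so

$$
d:=|\bar s-s|\le(1+\bar s)B^2/c^2.\tag{6}
$$

Substituting $\bar s\le s+d$ and solving for $d$ gives $d\le\Delta_s$.

(ii) Put $U=C\bar C^{-1}$. Then $\|U-I\|\le c/b-1$ by (5), and

$$
\bar R-R=\bar C^{-1}H\bar C^{-1}+(U-I)RU+R(U-I).
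$$

As $(c/b-1)(c/b+1)=\eta^2$, we get $\|\bar R-R\|\le\|H\|/b^2+\eta^2\|R\|$, and the same inequality in Frobenius norm. The Frobenius version is the first claim. The operator version and (1) give $\|\bar G-G\|\le2\|\bar R-R\|+d\le\Delta_G$.

(iii) The first claim follows from (5). For the second, write

$$
Gm=M\beta,\qquad M=\begin{bmatrix}RC\\(R-sI)C\end{bmatrix},\qquad Q_{ij}=\frac{|H_{ij}|}b+a|\Sigma_{ij}|.
$$

Apart from the diagonal of the lower block, entry $(i,j)$ of either block is $\Sigma_{ij}/C_i$. By (5), it changes by at most $Q_{ij}$.

The remaining entries are $(1-s)C_i$. Since $ac=B^2/(b(b+c))$, inequality (6) gives $d\le2B^2/c^2\le4ac$. Also $4c(C_i-c)\le C_i^2=\Sigma_{ii}$. Hence these entries change by at most

$$
(1-\bar s)|\bar C_i-C_i|+d(C_i-c)+dc\ \le\ Q_{ii}+c\Delta_s.\tag{7}
$$

The absolute values of the entries of $\bar M-M$ are therefore dominated by those of $\begin{bmatrix}Q\\Q+c\Delta_sI\end{bmatrix}$. It follows that

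$$
\|\bar M-M\|\le\sqrt2\,\|Q\|_F+c\Delta_s\le2B^2/b+\sqrt2\,a\|\Sigma\|_F+c\Delta_s=\Delta_M.\qquad\square
$$

### A.1. Method I (Theorem 3)

**Proof.** Definition 2 involves only the law of each output. By (2), we may therefore generate both outputs from the same $\xi$.

Let $t=\sqrt{(2/p)\ln(2/\delta_2)}\in(0,1)$. Markov's inequality for $\exp(t\|\xi\|^2/(2\sigma^2))$ gives the usual chi-squared bound

$$
\mathbb P(\|\xi\|^2>\zeta)\le(1-t)^{-p}e^{-pt/(1-t)}\le e^{-pt^2/2}=\delta_2/2,\tag{8}
$$

because $t/(1-t)+\ln(1-t)=\sum_{k\ge2}(1-1/k)t^k\ge t^2/2$.

Next, $\|\bar G^{1/2}-G^{1/2}\|^2\le\|\bar G-G\|$. To verify this classical inequality [14], take a unit eigenvector $v$ of $\bar G^{1/2}-G^{1/2}$ with eigenvalue $\lambda$, and note that

$$
|v^\top(\bar G-G)v|=|\lambda|\,v^\top(\bar G^{1/2}+G^{1/2})v\ge\lambda^2.
$$

Now condition on $\xi$ with $\|\xi\|^2\le\zeta$. Lemma 1 gives

$$
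\big\|(\bar G\bar m+\bar G^{1/2}\xi)-(Gm+G^{1/2}\xi)\big\|\le\Delta_M\|\beta\|+\sqrt{\zeta\Delta_G}=\Delta_{\mathrm I}.
$$

The matrix $G+E$ is (1) with $(s,R)$ replaced by $(s-\theta_1,R+\theta_2)$, and $R+\theta_2$ is symmetric with unit diagonal. So $\widehat W_1$ is a function of three independent releases, to which Theorems 1 and 2 apply:

| Release | Bound on the change before noise | Privacy cost |
|---|---|---|
| $s-\theta_1$ | $\Delta_s$ | $(\epsilon_1,0)$ |
| entries of $R+\theta_2$ above the diagonal | $\Delta_R/\sqrt2$ | $(\epsilon_2,\delta)$ |
| $Gm+G^{1/2}\xi+e$ | $\Delta_{\mathrm I}$ | $(\epsilon,\delta_1)$ |

Composition gives $(\epsilon+\epsilon_1+\epsilon_2,\ \delta+\delta_1)$. By (8), averaging over $\xi$ adds at most $\delta_2/2$ to the second parameter. $\square$

### A.2. Method II (Theorem 5)

**Proof.** Use the same $\xi$ for both designs again. By (1) and Lemma 1(i), both $G^{-1/2}$ and $\bar G^{-1/2}$ lie between $0$ and $(s-\Delta_s)^{-1/2}I$ in the semidefinite order. Their difference thus has norm at most $(s-\Delta_s)^{-1/2}$.

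When $\|\xi\|^2\le\zeta$, (2) and Lemma 1(iii) show that the two estimates are within $\Delta_{\mathrm{II}}$ of each other. Apply Theorem 1 and average over $\xi$ using (8). $\square$

### A.3. The Conditional Version (Remark 1)

Let $w$ and $\bar w$ have any joint law with the marginals in Assumption 1. For example, they may agree outside the replaced row. By (8), both $\|\xi\|^2$ and $\|\bar\xi\|^2$ are at most $\zeta$ with probability at least $1-\delta_2$. On this event,

$$
\|\bar G^{1/2}\bar\xi-G^{1/2}\xi\|\le\|(\bar G^{1/2}-G^{1/2})\bar\xi\|+\|G^{1/2}(\bar\xi-\xi)\|\le\sqrt{\zeta\Delta_G}+2\sqrt{\zeta(2L-s)},
$$

$$
\|\bar G^{-1/2}\bar\xi-G^{-1/2}\xi\|\le2\sqrt{\zeta/(s-\Delta_s)}.
$$

Adding the bounds of Lemma 1(iii) gives at most (4) for Method I, and the sensitivity of [3] for Method II. With the original noise levels, the applications of Theorems 1 and 2 above are therefore valid conditionally on every pair of responses in this event. The costs are $(\epsilon+\epsilon_1+\epsilon_2,\ \delta+\delta_1)$ and $(\epsilon,\delta_1)$, respectively. $\square$

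## B. Appendix: FDR Control Proofs

Move the "$1+$" in (3) from the numerator to the denominator:

$$
T^*(v)=\min\Big\{t\in\Psi(v):\frac{N_-(v,t)}{1+N_+(v,t)}\le q\Big\}.
$$

**Lemma 2.** *If $W^{(j)}\overset d=W$ for each $j\in\mathcal H_0$, then the knockoff rule (3) satisfies*

$$
\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\mathcal H_0:W_j\le-T^*(W)\}}{1+N_+(W,T^*(W))}\right]\le q.
$$

**Proof.** For any $v\in\mathbb R^p$ and $u=v^{(j)}$, we claim that

$$
\frac{\mathbf 1\{v_j\ge T(v)\}}{N_+(v,T(v))\vee1}=\frac{\mathbf 1\{u_j\le-T^*(u)\}}{1+N_+(u,T^*(u))}.\tag{9}
$$

Both sides vanish if $v_j\le0$. Otherwise, for $0<t\le v_j$,

$$
N_-(u,t)=1+N_-(v,t),\qquad 1+N_+(u,t)=N_+(v,t)\ge1.
$$

Since $\Psi(u)=\Psi(v)$, the definitions of $T(v)$ and $T^*(u)$ accept the same candidates in $(0,v_j]$. If they accept none, both sides of (9) vanish. If they accept some, the thresholds coincide and both sides equal $1/N_+(v,T(v))$. This proves (9).

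Set $v=W$ in (9), take expectations using $W^{(j)}\overset d=W$, and sum over $j\in\mathcal H_0$. This is the stated identity. The ratio inside the expectation is at most $q$ when $T^*(W)<\infty$, by the definition of $T^*$, and is zero otherwise. $\square$

It remains to check the hypothesis of Lemma 2. This is the swap symmetry of [1], which can be read off from (2).

### B.1. Method I (Theorem 4)

**Proof.** Fix $j\in\mathcal H_0$, so that $P_jm=m$. Multiplication by $P_j$ on either side fixes every matrix $J\otimes A$. Both $G$ and $G+E$ have the form $\alpha I+J\otimes A$, so $P_j$ commutes with them, and hence also with $G^{\pm1/2}$.

Replace $(\xi,e)$ by $(P_j\xi,P_je)$. This preserves the joint law of $(\xi,e,E)$. By (2), it turns $Z^\top y+e$ into $P_j(Z^\top y+e)$, while $G+E=P_j(G+E)P_j$ is unchanged. It therefore turns $\widehat W_1$ into $\widehat W_1^{(j)}$, and Lemma 2 applies. $\square$

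### B.2. Method II (Theorem 6)

**Proof.** The same replacement preserves the law of $(\xi,e)$ and turns $\hat\beta+e$ into $P_j(\hat\beta+e)$. Hence $\widehat W_2^{(j)}\overset d=\widehat W_2$ for every $j\in\mathcal H_0$, and Lemma 2 applies. $\square$
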